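# Learning Nash Equilibria for Temporal Logic Specifications from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Several self-interested agents act simultaneously in an unknown Markov game, and each values its own weighted sum of Linear Temporal Logic (LTL) specifications. We prove that the Nash equilibria of such games can be learnt from polynomially many samples, with no horizon, discount, stopping or mixing assumption. The only prior knowledge is a lower bound on the non-zero transition probabilities. Our algorithm, PACT, returns ε-equilibria that match, up to ε, the utilities of every equilibrium of the true game, whatever memory and randomisation it uses. The main step is a robustness theorem. Every sufficiently accurate equilibrium can be replaced by a single joint policy that remains an ε-equilibrium, with nearly the same utilities, under all relative perturbations of the dynamics of inverse-polynomial size.

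## 1 Introduction

Temporal logic lets a designer state tasks that never end, and learning lets agents pursue them without a model of their environment. Hammond, Abate, Gutierrez and Wooldridge [14] combined the two for teams of agents that share a weighted sum of LTL specifications. Their guarantee is asymptotic and assumes irreducibility. They also observed that rational verification and synthesis, where each agent has a goal of its own, covered neither stochastic environments nor learning.

Once goals differ, the designer needs a joint policy from which nobody wants to deviate. The natural approach is to estimate the dynamics and compute an equilibrium of the estimate. However, equilibria may need unbounded memory, and over an infinite run such policies can amplify an arbitrarily small estimation error into total failure (Appendix B). It is therefore not evident that any finite number of samples is enough.

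### 1.1 Related Work

Probably approximately correct (PAC) learning of LTL is impossible without some information about the environment, even for one agent [22]. A lower bound on transition probabilities is a standard remedy, used for MDPs [8] and for zero-sum turn-based reachability games [6]. Asadi et al. [5] treat the latter using an expected-distance parameter. For general-sum concurrent games, the closest work is that of He and Parker [15]. They learn welfare-optimal approximate equilibria from trajectories, with a sample bound that grows with the fourth power of a horizon.

For known games, the existence of an exact equilibrium with prescribed utilities is undecidable [21]. Approximate versions have been solved for stationary policies in turn-based games [4] and for stopping games [7]. Continuity in the transition probabilities is known for zero-sum values [10, 20]. Those proofs, like that of [4], compare Markov chains of fixed size, and so do not apply to general equilibria. Approximate equilibria exist for two agents [12], and a recent preprint of Yin [23] proves existence for any number.

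We borrow several ideas. Promised utilities come from Abreu et al. [1]. Enforcement by statistical tests and minmax threats is classical [12, 19], and our test is modelled on the blame rules of Alon et al. [3]. Smoothing a value function while preserving its Bellman inequalities is Krylov's method [17]. The zero-sum lemma adapts the nearest fixed points of Karelovic and Zielonka [16].

### 1.2 Contribution

To our knowledge we give *the first polynomial sample bound for equilibria of general-sum Markov games with unrestricted LTL objectives* (Theorem 2). It rests on the robustness theorem (Theorem 1).

The new ingredient concerns the agents' conditional expected utilities. These form a bounded martingale, so their quadratic variation is bounded. Sensitivity to model error is governed instead by their *total* variation, which can be infinite. We show that an equilibrium can be rebuilt so that its total variation is polynomial.

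Sections 2 and 3 set up the problem, and Section 4 gives the algorithm and theorems. Complete proofs are in Appendix A and examples in Appendix B.

## 2 Preliminaries

Superscripts index agents and subscripts index time. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Markov Games

**Definition 1.** A **Markov game** $G$ has agents $1,\dots,n$, a finite state set $S_G$ with an initial state, finite joint actions $A=\prod_iA^i$, and a kernel $T(s'\mid s,a)$. Everyone observes the history $h_t=s_0a_0\dots s_t$. A **policy** $\pi^i$ maps histories to distributions on $A^i$. Agents randomise independently, so a **mixed action** is a product distribution $\alpha=\prod_i\alpha^i$.

**Definition 2.** Distributions $q,q'$ are **$\eta$-close** if $q/(1+\eta)\le q'\le(1+\eta)q$ pointwise. Kernels are $\eta$-close if their rows are. An **$\eta$-environment** of $T$ is any rule that, given the history and the current joint action, selects a next-state distribution $\eta$-close to $T(\cdot\mid s,a)$.

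Closeness implies $|\mathbb E_qf-\mathbb E_{q'}f|\le\eta\,\mathbb E_q|f|$. We also use the following consequence of the matrix-tree theorem [9].

**Fact 1.** Take two absorbing Markov chains with at most $N$ non-absorbing states and $\eta$-close rows. Their absorption probabilities, and their expected numbers of visits to each non-absorbing state, agree within a factor $(1+\eta)^{2N}$.

Indeed, each of these quantities is a ratio of polynomials in the transition probabilities, with non-negative coefficients and degree at most $N$.

### 2.2 Linear Temporal Logic

States are labelled with atomic propositions, so each run $\rho$ satisfies or violates each of the LTL formulae $\varphi^1,\dots,\varphi^m$. Agent $i$ has non-negative rational weights $w^i[j]$ summing to at most one, and utility
$$u^i(\rho)=\sum_jw^i[j]\,\mathbf 1[\rho\models\varphi^j].$$
We write $u(\pi)$ for the vector of expected utilities. A designer's objective is represented by an extra agent with a single action.

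**Definition 3.** A joint policy $\pi$ is an **$\varepsilon$-equilibrium** if $u^i(\bar\pi^i,\pi^{-i})\le u^i(\pi)+\varepsilon$ for every $i$ and every policy $\bar\pi^i$.

## 3 Problem Statement

> We know the states, actions and utilities of $G$, and a number $p>0$ such that every non-zero transition probability is at least $p$. We may sample from $T(\cdot\mid s,a)$ for any $(s,a)$. Find an $\varepsilon$-equilibrium that is, up to $\varepsilon$, as good for the designer as any equilibrium.

When all weight vectors coincide, the objective is the team objective of [14].

We work in a product game, built with the latest appearance record [13]. Translate each $\varphi^j$ into a deterministic parity automaton, and call a pair ($j$, priority) a *colour*. Run the automata alongside $G$ and keep a list of all colours. At each step, *record* the shortest prefix of the list that contains the current colours, and then move those colours to the front.

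Let $I$ be the set of colours that occur infinitely often. It determines $u(\rho)$. Eventually $I$ fills the front of the list. From then on every record is a subset of $I$, and infinitely many equal $I$. Ordering product states by the size of their record, with ties broken arbitrarily, gives the following.

**Definition 4.** The **product game** has a totally ordered state set $S$ of size $N$, with initial state $s_0$, and a map $c:S\to[0,1]^n$ such that $u(\rho)=c(s)$ for the greatest state $s$ that $\rho$ visits infinitely often.

The added components are deterministic, so the two games have the same policies, equilibria and transition probabilities. The ratio $N/|S_G|$ is at most doubly exponential in the total length of the formulae. Put $K=N|A|$.

## 4 Promise Automata with Costed Total Variation

We now describe PACT. Fix a rational $\varepsilon\in(0,1]$ and set
$$r=\frac{\varepsilon}{50},\qquad\theta=\frac{r^4}{432n},\qquad\varepsilon_0=\frac{\theta r}{8n}=\Theta(\varepsilon^5/n^2).$$

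### 4.1 Promises

Let $v^i_T(s)=\inf_{\pi^{-i}}\sup_{\pi^i}u^i(\pi)$ be the minmax value of agent $i$ from $s$. Punishments can be made robust.

**Lemma 1.** *Let $\eta\le1/(2N)$. From any $s$, the other agents have policies that hold agent $i$ to $v^i_T(s)+4N\eta+r$ in every $\eta$-environment of $T$. If $T'$ is $\eta$-close to $T$, then $|v^i_T-v^i_{T'}|\le4N\eta$ at every state. For rational $T$ and $\eta$, the values and policies are computable.*

The most that agent $i$ can expect by deviating from $\alpha$ and then being punished is
$$D^i(s,\alpha)=\max_{a^i}\sum_{a^{-i},s'}\alpha^{-i}(a^{-i})\,T(s'\mid s,a)\,v^i_T(s').$$
We compare this with a vector $x\in\mathbb R^n$ of *promised* utilities.

**Definition 5.** Let $b>0$. A mixed action $\alpha$ is **$b$-safe** at $(s,x)$ if $x\in(-b,1+b)^n$ and $D^i(s,\alpha)<x^i+b$ for all $i$.

The pair $(s,x)$ is **$b$-terminal** if there are a set $C\ni s$, with greatest element $s^*$, and a $b$-safe mixed action at $(s',x)$ for each $s'\in C$, such that:

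- the resulting Markov chain never leaves $C$;
- it can reach $s^*$ from every state of $C$;
- $\|c(s^*)-x\|_\infty<b$.

**Definition 6.** The **promise process** $\mathcal M(T,b)$, with parameter $\kappa>0$, has states $(s,x)$ and three kinds of decision. One may **quit** at cost 1, or **settle** at cost 0 if $(s,x)$ is $b$-terminal. Both stop the process. Otherwise one makes a **move** $(\alpha,\Delta)$, where $\alpha$ is $b$-safe and $\Delta:A\times S\to[-2,2]^n$. An outcome $(a,s')$ is then drawn from $\alpha$ and $T$, and the new state is $(s',x+\Delta(a,s'))$. The move costs
$$\|\mathbb E\Delta\|_1+\operatorname{own}(\Delta)+\kappa\,\mathbb E\|\Delta\|_1,\qquad\operatorname{own}(\Delta)=\sum_i\mathbb E\big[\mathbb E[\Delta^i\mid a^i]^2\big].\tag{1}$$
A **plan** is a finite decision tree whose leaves quit or settle. Its cost is its expected total cost.

The first term of (1) charges for biased promises. The second charges for an agent's influence on its own promise. The third charges for total variation.

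**Proposition 1.** *There is a rational $\kappa\in(0,1]$, independent of $T$, with $1/\kappa\le\operatorname{poly}(n,K,1/\varepsilon)$, such that the following holds. For every $\varepsilon_0$-equilibrium $\pi$ there is $x$ with $\|x-u(\pi)\|_\infty\le r$ for which $\mathcal M(T,4r)$ has a plan of cost below $\theta$ from $(s_0,x)$.*

*Proof (Sketch).* We evaluate a smoothed optimal cost along the equilibrium. Many tiny changes of promise can be traded for a few larger ones with the same covariance. This loses their correlation with the next state. The loss is small because, for a fixed promise, the optimal cost is a submartingale taking only $N$ values, and so has expected total variation at most $2N$. ∎

### 4.2 Controllers

Fix this $\kappa$ and put
$$\mu=\frac1{\lceil4/(\kappa r^2)\rceil},\qquad\ell=\Big\lceil\frac1{\kappa\mu}\Big\rceil,\qquad\eta=\frac1{4N\ell}.$$
Then $1/\eta\le\operatorname{poly}(n,K,1/\varepsilon)$, and
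$$2\mu\le\kappa,\qquad5\eta\le\kappa,\qquad5N\eta\le r.\tag{2}$$

In the **grid version** of $\mathcal M$, promises lie in $Z=(\mu\mathbb Z\cap[-3,4])^n$. After each move, every coordinate is rounded to a neighbouring grid point, randomly and without bias. A **controller** assigns one available decision to each element of $S\times Z$, and stops almost surely from each of them.

**Proposition 2.** *Suppose $\mathcal M(T,4r)$ has a plan of cost below $\theta$ from $(s_0,x)$, and $\hat T$ is $\eta$-close to $T$. Then $\mathcal M(\hat T,6r)$ has a controller of cost at most $12\theta$ from some $(s_0,z)$ with $\|z-x\|_\infty\le r$.*

*Proof (Sketch).* Bounded total variation means that the rounded promise rarely changes. Between changes a controller is a Markov chain on $N$ states, so Fact 1 applies. ∎

**Proposition 3.** *A controller for $\mathcal M(\hat T,6r)$ of cost at most $12\theta$ from $(s_0,z)$ yields a joint policy $\pi_z$ with the following property. In every $\eta$-environment of $\hat T$, for every $i$ and $\bar\pi^i$,*
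$$u^i(\pi_z)\ge z^i-19r,\qquad u^i(\bar\pi^i,\pi_z^{-i})\le z^i+24r.$$
*If $\hat T$ is rational and the controller is algebraic, then $\pi_z$ is computable from them.*

*Proof (Sketch).* The agents follow the controller and track the worst-case risk that its promises fail. They punish any agent whose own actions have multiplied that risk by a large factor. Rounding is made deterministic, so no shared randomness is needed. ∎

**Algorithm 1 (PACT).**

1. Draw $\lceil12\ln(2|S_G|^2|A|/\delta)/(p\eta^2)\rceil$ samples at each state and joint action of $G$.
2. Form the product game with the empirical kernel $\hat T$, and compute its minmax values.
3. For each $z\in Z$, decide whether $\mathcal M(\hat T,6r)$ has a controller of cost at most $12\theta$ from $(s_0,z)$.
4. For each $z$ that has one, output $(z,\pi_z)$.

Step 3 is effective. A controller has finitely many real parameters. Safety, terminality, rounding probabilities and move costs are semialgebraic in them. Almost-sure stopping depends only on supports, and the expected cost solves a linear system. Real quantifier elimination [18] therefore decides the question and supplies an algebraic witness.

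### 4.3 Robustness and Correctness

**Theorem 1.** *For every kernel $T$ and every $\varepsilon_0$-equilibrium $\pi$, there is one joint policy that, in every $\eta$-environment of $T$, is an $\varepsilon$-equilibrium with each utility within $\varepsilon$ of that of $\pi$ under $T$. The radius $\eta$ does not depend on $T$, and $1/\eta\le\operatorname{poly}(n,N,|A|,1/\varepsilon)$.*

*Proof.* Apply Propositions 1–3 with $\hat T=T$. A deviation gains at most $43r$, and each utility moves by at most $r+r+24r$. ∎

**Theorem 2.** *PACT uses*
$$\operatorname{poly}(n,N,|A|,1/\varepsilon)\cdot\frac{\log(2/\delta)}{p}$$
*samples and halts. With probability at least $1-\delta$:*

1. *every output policy is an $\varepsilon$-equilibrium of $G$;*
2. *for every $\varepsilon_0$-equilibrium $\pi$ of $G$, some output satisfies $\|u(\pi_z)-u(\pi)\|_\infty\le\varepsilon$;*
3. *for each $i$, an output with greatest $z^i$ satisfies $u^i(\pi_z)\ge u^i(\pi)-\varepsilon$ for every $\varepsilon_0$-equilibrium $\pi$.*

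*Proof.* By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every non-zero transition probability is estimated with relative error at most $\eta/2$. Then $T$ and $\hat T$ are $\eta$-close, and $T$ is an $\eta$-environment of $\hat T$.

Proposition 3 gives claim 1, together with $\|u(\pi_z)-z\|_\infty\le24r$ for every output. For any $\varepsilon_0$-equilibrium $\pi$, Propositions 1 and 2 give an output with $\|z-u(\pi)\|_\infty\le2r$. Claims 2 and 3 follow. ∎

**Remark 1.** On this event the output is non-empty whenever $G$ has an $\varepsilon_0$-equilibrium. Yin's theorem [23] states that every stochastic game with finitely many agents and actions, countably many states, perfect monitoring and bounded Borel payoffs has an $\varepsilon'$-equilibrium for all $\varepsilon'>0$. It thus gives non-emptiness in every game considered here. Nothing else in this paper uses it.

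**Remark 2.** If $p$ is unknown, run PACT for $k=1,2,\dots$ with $p=\varepsilon=1/k$ and $\delta=2^{-k}$. By Borel–Cantelli, the conclusions of Theorem 2 almost surely hold for all large $k$.

**Remark 3.** Call $x$ an *equilibrium payoff* if it is a limit of utility vectors of $\varepsilon$-equilibria as $\varepsilon\to0$. Since $\eta$ is independent of $T$, Theorem 1 shows that the set of equilibrium payoffs has closed graph over kernels with a fixed support. This is a general-sum counterpart of continuity of the value [10, 20].

## 5 Discussion

The bound is on samples, and we do not claim polynomial running time. The exponents are large and have not been optimised. PACT is model-based and samples from arbitrary states. Its policies are approximate Nash equilibria, and their punishments need not be subgame perfect. We do not know whether Theorem 1 holds for subgame-perfect equilibria, or with $\varepsilon_0$ proportional to $\varepsilon$.

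## A Proofs

The martingale results used below can be found in [11].

### A.1 Proof of Lemma 1

Fix $i$ and write $c$ for $c^i$. Consider the following zero-sum game of perfect information, with payoff $u^i$. In state $s$, Min announces $\alpha^{-i}$. Max then chooses $a^i$ and, for each $a^{-i}$, a distribution $\eta$-close to $T(\cdot\mid s,a)$. Finally $a^{-i}$ and $s'$ are drawn. Let $\mathcal PV(s)$ be the min-max of $\mathbb EV(s')$ over these choices.

**Step 1: the value.** Identify $S$ with $\{1<\dots<N\}$. Let $\Gamma_k(g)$ be the game halted at states $s>k$ with payoff $g(s)\in[0,1]$. We show by induction that it has a value vector $V_k(g)$, which Min can approach while observing only states. Clearly $V_0(g)=g$.

For $k\ge1$ put $\psi(y)=(\mathcal PV_{k-1}(y,g))(k)$. This is the value of one excursion from $k$ when a return to $k$ pays $y$. It is monotone and non-expansive on $[0,1]$. Its fixed points therefore form a closed interval, and $\psi(y)<y$ to the right of that interval. Let $y^*$ be the fixed point nearest to $c(k)$. For any $\xi>0$, Min can hold the payoff from $k$ to $y^*+\xi$:

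- If $c(k)\le y^*$, Min plays the $j$-th excursion within $\xi2^{-j}$ of $\psi(y^*)=y^*$. The payoff, truncated to $y^*$ at the $j$-th return, has expectation at most $y^*+\xi$. Let $j\to\infty$, noting that infinitely many returns pay $c(k)\le y^*$.
- If $c(k)>y^*$, choose $y\le1$ in $(y^*,y^*+\xi]$, so that $d=y-\psi(y)>0$. Min plays each excursion within $d/2$ of $\psi(y)$. Each excursion begun lowers the expected payoff, truncated to $y$, by at least $d/2$. So there are almost surely finitely many returns, and the expected payoff is at most $y$.

The argument for Max is symmetric. Hence $V_k(g)=V_{k-1}(y^*,g)$. For $\eta=0$ we obtain $V_N=v^i_T$, since a best response to $\pi^{-i}$ knows each $\alpha^{-i}$. All these maps are semialgebraic, so the values and Min's choices are computable.

**Step 2: comparison.** Modify the game so that in state $s$ it stops with probability $\beta_s>0$ and pays $c(s)$. The value then obeys the same recursion, with $y^*$ replaced by the solution of
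$$y=\beta_kc(k)+(1-\beta_k)\psi(y).$$
For fixed $\psi$, this solution lies between $c(k)$ and $y^*$. Its limit points as $\beta_k\to0$ are fixed by $\psi$, so it tends to $y^*$. For fixed $\beta_k$, it is continuous under pointwise convergence of $\psi$, by contraction. By induction, the modified value is arbitrarily close to $V_N$ if $\beta_N$ is small enough, $\beta_{N-1}$ is small enough given $\beta_N$, and so on. We may arrange this for the radii $0$ and $\eta$ simultaneously.

The modified games are discounted. Let Min use a stationary optimal strategy for radius $0$. Max has a stationary best response at radius $\eta$. By Fact 1, its payoff is at most $(1+\eta)^{2N}\le1+4N\eta$ times the value at radius $0$. In the limit, the value at radius $\eta$ is at most $v^i_T+4N\eta$.

This gives the punishing policies. It also gives $v^i_{T'}\le v^i_T+4N\eta$, and the reverse bound follows by symmetry. ∎

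### A.2 Two supporting lemmas

Let $\pi$ be an $\varepsilon_0$-equilibrium. Put $\alpha_t=\pi(h_t)$ and $x_t=\mathbb E[u\mid h_t]$. View $\Delta_t=x_{t+1}-x_t$ as a function of the outcome at $h_t$. Then $\mathbb E\sum_t|\Delta_t|^2\le n$. Let $\tau$ be the first time at which $\alpha_t$ is not $r$-safe at $(s_t,x_t)$.

**Lemma 2.**

*(a) $\Pr(\tau<\infty)\le n\varepsilon_0/r$.*

*(b) $\mathbb E\sum_t\operatorname{own}(\Delta_t)\le3n\varepsilon_0$.*

*(c) Almost surely on $\{\tau=\infty\}$, for all large $t$, every pair $(s_t,x)$ with $\|x-x_t\|_\infty\le r$ is $4r$-terminal.*

*Proof.* (a) Agent $i$ can wait until $D^i(s_t,\alpha_t)\ge x^i_t+r$, play the maximising action, and then respond almost optimally. This gains arbitrarily close to $r$, or more, on that event. So the event has probability at most $\varepsilon_0/r$.

(b) Fix $i$. Put $m_t=\mathbb E[\Delta^i_t\mid h_t,a^i_t]\in[-1,1]$ and $M_t=\sum_{k<t}m_k$. Let $\sigma$ be the first time that $M_t\le-1$. Then $L_t=1+M_{t\wedge\sigma}/2$ is a non-negative martingale, and $L_{t+1}$ depends only on $(h_t,a^i_t)$.

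For any $H$, multiplying $\pi^i(a^i_t\mid h_t)$ by $L_{t+1}/L_t$ at times $t<H\wedge\sigma$ is therefore a valid deviation. Its gain is
$$\mathbb E[(L_H-1)u^i]=\tfrac12\,\mathbb E\sum_{t<H\wedge\sigma}m_t^2=\tfrac12\,\mathbb EM_{H\wedge\sigma}^2\le\varepsilon_0.$$
Thus $\mathbb E\sum_{t<\sigma}m_t^2\le2\varepsilon_0$ and $\Pr(\sigma<\infty)\le2\varepsilon_0$. Given $h_\sigma$, the remaining sum has expectation at most $\operatorname{Var}(u^i\mid h_\sigma)\le1/4$. Summing over $i$ proves (b).

(c) Let $C$ be the set of states visited infinitely often, with greatest element $s^*$. By martingale convergence, $x_t\to c(s^*)$.

Fix a small $\gamma>0$, and let $Q^i_t$ be the set of actions to which $\alpha^i_t$ gives probability at least $\gamma$. Define $\tilde\alpha^i_t$ by conditioning $\alpha^i_t$ on $Q^i_t$ and mixing in the realised action $a^i_t$ with weight $\gamma$. For $\gamma$ small enough in terms of $r$, $n$ and $|A|$, replacing $\alpha_t$ by $\tilde\alpha_t$ changes each $D^i$ by at most $r$. Every $a$ in the support of $\tilde\alpha_t$ satisfies
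$$\alpha_t(a)\ge\gamma^n\alpha_t(a_t).\tag{3}$$

Call $(s_t,Q_t,a_t,s_{t+1})$ the *type* of step $t$. It determines the support of $\tilde\alpha_t$. If the type $(s,Q,\bar a,s')$ occurs infinitely often, then the conditional Borel–Cantelli lemma gives $\sum_t\mathbf 1[s_t=s,Q_t=Q]\alpha_t(\bar a)=\infty$ almost surely. By (3) and the same lemma, every possible successor of $s$ under that support lies in $C$.

The recurring types form a strongly connected graph on $C$. At each $s\in C$ choose one that leaves $s$ and, if $s\ne s^*$, begins a shortest path to $s^*$. Assign to $s$ the mixed action $\tilde\alpha_{t'}$ from a late step $t'$ of that type. The resulting chain stays in $C$ and can always reach $s^*$. For late $t$ and $t'$ we have $\|x_t-x_{t'}\|_\infty\le r$, so
$$D^i(s,\tilde\alpha_{t'})<x^i_{t'}+2r\le x^i+4r.$$
The remaining conditions follow from $x_t\to c(s^*)\in[0,1]^n$. ∎

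The next lemma replaces small increments by rare larger ones.

**Lemma 3.** *Fix $s$, a mixed action $\alpha$, a mean-zero $\mathbb R^n$-valued function $\Delta$ of the outcome, and $\nu>0$. There are a decomposition $\Delta=B+W$ and a random function $W'$, drawn from a finite set independently of the outcome, with the following properties. Here $\mathbf E$ averages over the choice of $W'$.*

1. *$|W|,|W'|\le K\nu$ pointwise.*
2. *$B$, $W$ and every realisation of $W'$ have mean zero, and $\mathbb E[BW^\top]=\mathbb E[BW'^\top]=0$.*
3. *$\mathbf E\,\mathbb E[W'W'^\top]=\mathbb E[WW^\top]$ and $\mathbf E\operatorname{own}(B+W')=\operatorname{own}(\Delta)$.*
4. *$\mathbf E\,\mathbb E|B+W'|\le(K/\nu)\,\mathbb E|\Delta|^2$.*

*Proof.* Set all functions to zero on outcomes of probability zero. For a distribution $q_1\ge q_2\ge\dots>0$ and $k\ge2$, the $k$-th *Helmert contrast* equals $-q_k/(q_1+\dots+q_{k-1})$ below $k$, equals 1 at $k$, and vanishes above $k$. The contrasts form an orthogonal basis of the mean-zero functions. Each satisfies $|e|\le1$ and $\mathbb E|e|=2q_k\le2\,\mathbb Ee^2$.

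Take all non-constant products, over agents $i$, of either 1 or a contrast of $\alpha^i$. Add the functions $\mathbf 1[a=\bar a]\,e(s')$, where $e$ is a contrast of $T(\cdot\mid s,\bar a)$. This is an orthogonal basis of the mean-zero functions of the outcome. It has at most $K$ elements, each with $|e|\le1$. A product has at most $\log_2|A|$ non-constant factors, so each element has $\mathbb E|e|\le K\,\mathbb Ee^2$.

Write $\Delta=\sum_ed_ee$ with $d_e\in\mathbb R^n$. By independence, $\mathbb E[e\mid a^i]$ equals $e$ if $e$ depends on $a^i$ alone, and is zero otherwise. Hence $\operatorname{own}(\Delta)$ is a fixed linear combination of the squares $(d^i_e)^2$.

Let $B$ collect the terms with $|d_e|>\nu$, and $W$ the rest. Obtain $W'$ by multiplying each non-zero term of $W$ by an independent variable $\zeta_e$. This variable takes each of the values $\pm\nu/|d_e|$ with probability $|d_e|^2/(2\nu^2)$, and is zero otherwise.

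Then $\mathbf E\zeta_e=0$ and $\mathbf E\zeta_e^2=1$, which with orthogonality gives claims 1–3. The coefficient of $e$ in $B+W'$ has expected norm at most $|d_e|^2/\nu$, which gives claim 4. ∎

### A.3 Proof of Proposition 1

Let $U_s(x)\in[0,1]$ be the infimum cost of plans from $(s,x)$ in $\mathcal M(T,4r)$. A fixed tree of decisions is available on an open set of initial promises, and its cost does not depend on the promise. So $U_s$ is upper semicontinuous, and hence measurable. Every available move satisfies
$$U_s(x)\le\operatorname{cost}(\alpha,\Delta)+\mathbb EU_{s'}(x+\Delta).\tag{4}$$

Fix a smooth probability density $\chi$ supported in $[-1,1]$. Put $\chi_r(x)=\prod_ir^{-1}\chi(x^i/r)$ and $F_s=U_s*\chi_r$. Write $C_0$ for absolute constants. The derivatives of $F_s$ of orders one to three have norm at most $L=C_0(n/r)^3$. Put $\lambda=r/(3n)$, and let $0<\nu\le\lambda/K$.

**Step 1: one transition.** Fix a history at a time $t<\tau$, drop the subscript $t$, and apply Lemma 3. The action $\alpha$ is $4r$-safe at every promise within sup-distance $3r$ of $x$. Also $\|B+W'\|_\infty\le1+2K\nu\le2$. We can therefore average (4) for the move $(\alpha,B+W')$ over $\chi_r$ and $W'$, obtaining
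$$F_s(x)\le\operatorname{own}(\Delta)+\frac{\kappa\sqrt nK}{\nu}\mathbb E|\Delta|^2+\mathbf E\,\mathbb EF_{s'}(x+B+W').$$
We now replace $W'$ by $W$, treating $F_s$ and $F_{s'}-F_s$ separately.

For $w\in\{W,W'\}$, Taylor's theorem gives
$$F_s(x+B+w)-F_s(x+B)=\nabla F_s(x)^\top w+B^\top\nabla^2F_s(x)w+\tfrac12w^\top\nabla^2F_s(x)w+\text{error},$$
with $|\text{error}|\le\frac L2(|B|+|w|)^2|w|\le LK\nu(|B|^2+|w|^2)$. By Lemma 3, the three main terms have the same expectations for both choices of $w$. So the replacement changes the expectation of $F_s$ by at most $2LK\nu\,\mathbb E|\Delta|^2$.

For the difference, put
$$J=\sup_{|y-x|\le2\lambda}|\nabla F_{s'}(y)-\nabla F_s(y)|.$$
If $|B|\le\lambda$, the replacement changes $F_{s'}-F_s$ by at most $2K\nu J$. Otherwise it changes it by at most $4LK\nu\le4LK\nu|B|^2/\lambda^2$. Altogether,
$$F_s(x)\le\mathbb EF_{s'}(x+\Delta)+\operatorname{own}(\Delta)+\Big(\frac{\kappa\sqrt nK}\nu+\frac{6LK\nu}{\lambda^2}\Big)\mathbb E|\Delta|^2+2K\nu\,\mathbb EJ.\tag{5}$$

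**Step 2: the sum of the $J_t$.** Divide time into epochs. A new epoch starts when $x_t$ is more than $\lambda$ from its value at the start of the current one. Martingale increments are orthogonal, so the expected number of epochs is at most $1+n/\lambda^2$.

Condition on the history at the start of an epoch, with promise $\bar x$. For times $t<\tau$ in that epoch,
$$J_t\le\int|U_{s_{t+1}}(z)-U_{s_t}(z)|\,g(z)\,dz,\qquad g(z)=\sup_{\|y-\bar x\|_\infty\le3\lambda}|\nabla\chi_r(y-z)|.$$
Under shifts of size $3\lambda=r/n$, each one-dimensional factor of $\chi_r$ has an envelope of integral at most $1+C_0/n$. The absolute value of its derivative has an envelope of integral at most $C_0/r$. Hence $\int g\le C_0n/r$.

Fix $z$ with $g(z)>0$. During the epoch $\|z-x_t\|_\infty\le3r$, so $\alpha_t$ is $4r$-safe at $(s_t,z)$ while $t<\tau$. The move $(\alpha_t,0)$ costs nothing. By (4), the process $U_{s_t}(z)$, stopped at $\tau$ or at the start of the next epoch, is a submartingale.

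This process takes values in a fixed set of at most $N$ points of $[0,1]$. Its total variation is the sum, over gaps between consecutive points, of the gap's length times its number of crossings. By Doob's upcrossing inequality, each length times the expected number of upcrossings is at most 1. Downcrossings exceed upcrossings by at most one. So the expected total variation is at most $2(N-1)+1\le2N$.

Integrating over $z$ and summing over epochs gives
$$\mathbb E\sum_{t<\tau}J_t\le\bar J:=2N(1+n/\lambda^2)\,C_0n/r.$$

**Step 3: summation.** Sum (5) up to time $H\wedge\tau$ and let $H\to\infty$. By Lemma 2(c), $F_{s_t}(x_t)$ is eventually zero on $\{\tau=\infty\}$. Bounded convergence and Lemma 2(a,b) give
$$F_{s_0}(u(\pi))\le\frac{n\varepsilon_0}r+3n\varepsilon_0+\nu\Big(\frac{6nLK}{\lambda^2}+2K\bar J\Big)+\frac{\kappa n^{3/2}K}{\nu}.$$
The first two terms total at most $\theta/2$. Choose $\nu$ so that the third is below $\theta/4$, and then $\kappa$ so that the fourth is below $\theta/4$. Neither $L$ nor $\bar J$ depends on $\nu$, $\kappa$ or $T$, so both choices can be inverse polynomials in $n$, $K$ and $1/\varepsilon$.

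Finally, $F_{s_0}(u(\pi))$ is an average of $U_{s_0}$ over promises within sup-distance $r$ of $u(\pi)$. One of them has $U_{s_0}(x)<\theta$. ∎

### A.4 Proof of Proposition 2

When $z+\Delta$ is rounded, the expected squared error is at most $\mu\|\Delta\|_1$. The probability that the promise changes is at most $\|\Delta\|_1/\mu$. We need two further observations.

**Lemma 4.** *In the grid version of $\mathcal M(T,b)$:*

*(a) If a policy uses finitely many different moves and stops almost surely, then some controller costs no more from the same initial pair.*

*(b) Let $f$ be a controller of cost at most $\vartheta$. Let $f^\ell$ follow $f$ but quit at the $\ell$-th change of promise. In every $\eta$-environment of $T$, even one that observes promises, $f^\ell$ costs at most $4\vartheta$ when moves are priced using $T$. Its expected duration is bounded uniformly over these environments.*

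*Proof.* (a) Restrict to those moves, and force quitting with probability $\beta$ before each decision. This is a finite discounted problem. Choose an optimal deterministic stationary policy that quits wherever the value is 1. It has no closed class of moving states, since the value on such a class would be 1. So it is a controller. Some controller is chosen along a sequence $\beta\to0$, and passing to the limit proves the claim.

(b) Under $T$, the expected number of changes is at most $\vartheta/(\kappa\mu)\le\vartheta\ell$. By Markov's inequality, $f^\ell$ costs at most $2\vartheta$.

Between changes, $f$ induces an absorbing chain with at most $N$ non-absorbing states. An environment maximising cost plus a non-negative continuation cost faces a finite-state decision problem. Its action sets are polytopes with fixed supports, so all its policies terminate and a stationary one is optimal. By Fact 1 it gains a factor of at most $(1+\eta)^{2N}$.

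Induction on the number of changes remaining gives a total factor $(1+\eta)^{2N\ell}\le e^{1/2}<2$. The same argument applies to duration. ∎

Now round $x$ to a nearest grid point $z$. Follow the given plan in the grid process, quitting if the grid promise is ever more than $r$ from the plan's promise in sup-norm. The rounding errors form a martingale of total variance at most $\mu\theta/\kappa$. By Doob's inequality, this extra quitting has probability at most $4\mu\theta/(\kappa r^2)\le\theta$. Lemma 4(a) gives a controller $f$ for $\mathcal M(T,5r)$ of cost at most $2\theta$.

By Lemma 1 and (2), passing from $T$ to $\hat T$ changes each $D^i$ by at most $4N\eta+\eta\le r$. Supports are unchanged. Hence every decision of $f$ is available in $\mathcal M(\hat T,6r)$.

Under $\hat T$, the three terms of (1) are at most
$$\|\mathbb E\Delta\|_1+\eta\,\mathbb E\|\Delta\|_1,\qquad2\operatorname{own}(\Delta)+4\eta^2\,\mathbb E\|\Delta\|_1,\qquad\kappa(1+\eta)\,\mathbb E\|\Delta\|_1,$$
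where expectations use $T$. By (2), the price of a move at most triples. Lemma 4(b) shows that $f^\ell$ costs at most $3\cdot4\cdot2\theta=24\theta$ in $\mathcal M(\hat T,6r)$.

To reach the stated constant, note that both perturbation factors have room to spare. The proof of Lemma 4(b) gives $2e^{1/2}<10/3$ in place of 4. For the price, use $(y+y')^2\le\frac32y^2+3y'^2$ in the middle term, which bounds it by $\frac32\operatorname{own}(\Delta)+6\eta^2\,\mathbb E\|\Delta\|_1$. By (2),
$$\eta+6\eta^2+\kappa(1+\eta)\le\kappa\Big(\frac15+\frac6{25}+\frac65\Big)<\frac95\kappa.$$
So prices grow by a factor of at most $9/5$, and $f^\ell$ costs at most $\frac95\cdot\frac{10}3\cdot2\theta=12\theta$. Apply Lemma 4(a) once more. ∎

### A.5 Proof of Proposition 3

Hats denote quantities computed with $\hat T$, and "environment" means an $\eta$-environment of $\hat T$. Put $\theta'=48\theta$. By Lemma 4(b), the truncated controller $f^\ell$ costs at most $\theta'$ in every environment.

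**Step 1: failures.** The agents follow $f^\ell$, with promises $z_t$ and $z_0=z$. After settling, they use the stationary mixed actions of a witness $(C,s^*)$ from Definition 5, with $\Delta_t=0$. Starting from $Y_0=z$ and $R_0=0$, define
$$Y^i_{t+1}=Y^i_t+\Delta^i_t-m^i_t,\qquad m^i_t=\hat{\mathbb E}[\Delta^i_t\mid a^i_t],\qquad R^i_{t+1}=R^i_t+\eta\,\hat{\mathbb E}\big[|\Delta^i_t|\bigm|a^i_t\big].$$
These expectations average over $\alpha^{-i}_t$ and $\hat T$, so they are defined even when $a^i_t$ has probability zero.

A history is a *failure* if one of the following occurs:

- **(F1)** the controller quits, or has not settled by time $H$;
- **(F2)** $|Y^i_t-z^i_t|+R^i_t>r$ for some $i$;
- **(F3)** after settling, play leaves $C$, or $H_k$ steps pass without the awaited $k$-th visit to $s^*$.

Suppose everyone complies. For large $H$, (F1) has probability at most $2\theta'$ in every environment.

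For (F2), let $e_t$ be the rounding error. The increment of $z_t-Y_t$ is $(e_t+m_t-\hat{\mathbb E}\Delta_t)+\hat{\mathbb E}\Delta_t$. The bracket is a martingale difference in every environment. Its conditional second moment is at most $2\mu\hat{\mathbb E}\|\Delta_t\|_1+\widehat{\operatorname{own}}(\Delta_t)$, which by (2) is at most the price of the move. The conditional mean of $\|\hat{\mathbb E}\Delta_t\|_1+\|R_{t+1}-R_t\|_1$ is also at most that price. By the Doob and Markov inequalities, (F2) has probability at most $4\theta'/r^2+2\theta'/r\le6\theta'/r^2$.

For (F3), let $\operatorname{miss}_j(s)$ be the greatest probability, over environments, of avoiding $s^*$ in the next $j$ steps from $s\in C$. It tends to zero. Choose $H_k$ so that $\operatorname{miss}_{H_k}\le\theta'2^{-k}$ on $C$.

**Step 2: risk.** Define $\Phi>0$ on histories, including their roundings, up to the first failure:

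- At a failure, $\Phi=1$.
- After settling, when $j$ steps remain for the $k$-th visit, $\Phi=\operatorname{miss}_j(s)+\theta'2^{-k}$.
- Before settling, $\Phi$ is the greatest expected value, over environments, of $\Phi$ at the moment of failure or settling, assuming compliance from now on.

The last case is a finite backward induction. When the $k$-th visit occurs, the new value of $\Phi$ is at most $\theta'2^{-k}$. So under compliance $\Phi$ is a supermartingale in every environment. By Step 1,
$$\Phi(s_0)\le9\theta'/r^2=r^2/n.$$

From now on, replace each random rounding by a possible rounding with least $\Phi$, breaking ties by a fixed rule. Everything is then a deterministic function of the public history. Let $\Phi(h,a)$ be the greatest expected next value of $\Phi$ after joint action $a$. Choosing minima only lowers these values, so
$$\sum_a\alpha_t(a)\,\Phi(h_t,a)\le\Phi(h_t).\tag{6}$$

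**Step 3: accusations.** Put $\Lambda^i_0=1$ and
$$\Lambda^i_{t+1}=\Lambda^i_t\cdot\frac{\sum_{a^{-i}}\alpha^{-i}_t(a^{-i})\,\Phi(h_t,(a^i_t,a^{-i}))}{\Phi(h_t)}.$$
Agent $i$ is *accused* at step $t$ if $\Lambda^i_{t+1}\ge n/r$. This depends only on $(h_t,a^i_t)$.

Let $\sigma$ be the first step at which someone is accused or $h_{\sigma+1}$ is a failure. The policy $\pi_z$ plays as above through step $\sigma$. Afterwards, the accused agent of least index is punished by the others as in Lemma 1. All remaining choices are fixed arbitrarily. Every part of this construction is computable from algebraic data.

Fix an environment, and let agent $i$ play any policy while the others comply. Stop all processes at time $\sigma+1$. Two supermartingale properties hold:

- For $j\ne i$, $\Lambda^j_t$ is a supermartingale, by (6).
- $\Phi(h_t)/\Lambda^i_t$ is a supermartingale, because the numerator in the update of $\Lambda^i$ bounds $\mathbb E[\Phi(h_{t+1})\mid h_t,a^i_t]$.

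By the maximal inequality, some $j\neq i$ is accused with probability at most $r$. A failure with no accusation makes $\Phi/\Lambda^i\ge r/n$, which has probability at most $\Phi(s_0)\,n/r\le r$. Let $\mathsf{Bad}$ be the event that $\sigma<\infty$ and the set of agents accused at $\sigma$ is not $\{i\}$. Then $\Pr(\mathsf{Bad})\le2r$.

**Step 4: utilities.** Given $(h_t,a^i_t)$, the true drift of $Y^i_t$ has absolute value at most $R^i_{t+1}-R^i_t$. So $X_t=Y^i_t-R^i_t$ is a supermartingale, and $X'_t=Y^i_t+R^i_t$ a submartingale, for the filtration generated by $(h_t,a^i_t)$. For $t\le\sigma$, both are within $r$ of $z^i_t\in(-6r,1+6r)$. Up to time $\sigma+1$, both are at most 6 in absolute value.

Let $\sigma'=\sigma$ if $i$ is accused at $\sigma$, and $\sigma'=\sigma+1$ otherwise. This is a stopping time for that filtration, so $\mathbb EX_{\sigma'}\le z^i$. There are three cases.

- If $\sigma=\infty$, play settles, stays in $C$ and visits $s^*$ infinitely often. Then $X_t$ is eventually constant and $u^i=c^i(s^*)\le X_{\sigma'}+7r$.
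- Suppose $i$ is accused at $\sigma$. Given $(h_\sigma,a^i_\sigma)$, the expectation of $v^i_{\hat T}(s_{\sigma+1})$ is at most $\hat D^i(s_\sigma,\alpha_\sigma)+\eta\le X_{\sigma'}+8r$, by safety. Outside $\mathsf{Bad}$, the punishment concedes at most $2r$ more. On $\mathsf{Bad}$ we add at most 1.
- Otherwise $\mathsf{Bad}$ occurs, and $u^i\le1\le X_{\sigma'}+7$.

Thus agent $i$ receives at most $z^i+10r+7\Pr(\mathsf{Bad})\le z^i+24r$.

If everyone complies, then $\Pr(\sigma<\infty)\le r+\Phi(s_0)\le2r$. On $\{\sigma=\infty\}$ we have $u^i\ge X'_{\sigma+1}-7r$, and otherwise $u^i\ge X'_{\sigma+1}-6$. Since $\mathbb EX'_{\sigma+1}\ge z^i$, we obtain $u^i(\pi_z)\ge z^i-19r$. ∎

## B Examples

### B.1 An Equilibrium of the Estimated Game Can Fail

A coin of bias $q$ is tossed at every step. One agent controls a proposition $\psi$ and has the goal $\mathsf{GF}\,\psi$. Consider the policy that makes $\psi$ true exactly when the numbers of heads and tails so far are equal. For $q=1/2$ it succeeds almost surely, and is an exact equilibrium. For every other $q$ it succeeds with probability zero.

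With one agent, we could simply choose a finite-memory policy instead. With two this is not always possible, because near-optimal play in zero-sum concurrent Büchi games can require infinite memory [2].

### B.2 No Polynomial Horizon Suffices

Suppose a goal state is reached after $k$ consecutive heads of a fair coin. The game has $O(k)$ states and $p=1/2$. The goal is reached almost surely, but it is reached within $H$ steps with probability at most $H2^{-k}$. Any accurate truncation therefore needs an exponential horizon. Sample bounds polynomial in a horizon do not imply Theorem 2.
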